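\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\operatorname{LL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1.}\ }
\newenvironment{stm}[1]{\head{#1}\itshape}{\par\medskip}
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{\textit{Proof of #1.}}\ }{\hfill$\square$\par\medskip}

\title{Almost sure invariance principles for Studentized $U$-processes under optimal tail conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nasari approximated the jackknife-Studentized process of a $U$-statistic by a Wiener process, in probability, when the kernel $h$ has $5/3$ moments and its projection is attracted to the normal law. We replace the moment condition by $x^{4/3}\PP(|h|>x)\to0$ and strengthen the conclusion to almost sure statements. If also $\E(|h|^{4/3}/\log\log|h|)<\infty$, the process obeys Strassen's law. It then admits an almost sure Wiener approximation if and only if the truncated variance $l$ of the projection satisfies $\log l(x)=o((\log x)^{\delta})$ for every $\delta>0$. The ordinary law of the iterated logarithm holds under a weaker integral test, in which the tail of $h$ is squared. For every order $m\ge2$, all three conditions on the tail of $h$ are best possible. The almost sure results cover kernels for which the jackknife is not strongly consistent and the un-Studentized statistic violates the law of the iterated logarithm.
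\end{abstract}

\section{Introduction and Background}

Consider i.i.d. real random variables $X_1,X_2,\ldots$ and a symmetric Borel kernel $h$ of order $m\ge2$. Inside probabilities and expectations, a kernel written without arguments is evaluated at $X_1,X_2,\ldots$. Assume $\E|h|<\infty$, and put
\[
\theta=\E h,\qquad U_n=\binom nm^{-1}\sum_{1\le i_1<\cdots<i_m\le n}h(X_{i_1},\ldots,X_{i_m}),\qquad g(x)=\E(h-\theta\mid X_1=x).
\]
With $g_i=g(X_i)$, we write
\[
S_n=\sum_{i\le n}g_i,\qquad V_n^2=\sum_{i\le n}g_i^2,\qquad l(x)=\E g^2\one_{(|g|\le x)},\qquad \LL x=\log\log\max(x,e^e).
\]

\head{Definition} We write $g\in DAN$, and say that $g$ is in the domain of attraction of the normal law, when $S_n/B_n\to_d N(0,1)$ for some constants $B_n>0$.

\head{Remark 1} The relation $g\in DAN$ holds exactly when $l$ is eventually positive and slowly varying (cf. \cite{feller,cs3}). In that case, as $x\to\infty$,
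\[
\begin{aligned}
\E|g|^p\one_{(|g|>x)}&=o(x^{p-2}l(x))\quad(0\le p<2),\\
\E|g|^p\one_{(|g|\le x)}&=o(x^{p-2}l(x))\quad(p>2).
\end{aligned}\tag{1}
\]

We use two known results on $S_n/V_n$. The first combines Raikov's theorem with the weak invariance principle of Cs\"org\H{o}, Szyszkowicz and Wang \cite{cs3,cs4}. The second is due to Griffin and Kuelbs \cite{gk}.

\begin{stm}{Lemma A}
If $g\in DAN$, then $B_n/\sqrt n$ is slowly varying and $V_n/B_n\to_P1$. Moreover, the observations can be defined together with a standard Wiener process $W$ so that
\[
\sup_{0\le t\le1}\big|S_{[nt]}/B_n-W(nt)/\sqrt n\big|=o_P(1).
\]
\end{stm}

\begin{stm}{Lemma B}
If $g\in DAN$, then $\limsup_n\pm S_n/(V_n\sqrt{2\LL n})=1$ a.s., for either sign.
\end{stm}

In practice $g$ is unknown, and $V_n$ is estimated by the jackknife, following Arvesen \cite{arv}. Let $U^i_{n-1}$ be the $U$-statistic computed from $X_1,\ldots,X_n$ with $X_i$ deleted. Put $Z_k=0$ for $k<m$, and define
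\[
Z_k=\frac km(U_k-\theta)\quad(k\ge m),\qquad J_n^2=\frac{n(n-1)}{m^2}\sum_{i=1}^n(U^i_{n-1}-U_n)^2 .
\]
The \emph{Studentized $U$-process} is
\[
T_n(t)=Z_{[nt]}/J_n,\qquad 0\le t\le1,
\]
with $T_n=0$ if $J_n=0$. Our starting point is the Main Theorem of Nasari \cite{nas}.

\begin{stm}{Theorem A}
If $\E|h|^{5/3}<\infty$ and $g\in DAN$, then $T_n\to_dW$ in $D[0,1]$ with the sup-norm, and on a suitable probability space $\sup_{0\le t\le1}|T_n(t)-W(nt)/\sqrt n|=o_P(1)$.
\end{stm}

\head{Remark 2} In the notation of \cite{nas}, $T_n(t)=n^{-1/2}[nt]U^{stu}_{[nt]}$. The factor $n^{-1/2}$ is missing from the statement printed there, but Corollary 1 of that paper shows that it is intended.

\medskip
With a nonrandom normalization, the weak invariance principle was proved by Miller and Sen \cite{ms} for square integrable kernels, and by Nasari \cite{nas0} when $\E|h|^{4/3}\log|h|<\infty$ and $g\in DAN$. For changepoint processes of order two, Cs\"org\H{o}, Szyszkowicz and Wang \cite{cs8} assume $4/3$ moments without Studentization and $5/3$ moments with it. Jing, Liu, Wang and Zhou \cite{jlwz} recently showed that $5/3$ is the right exponent for a different problem, the Berry--Esseen bound for $T_n(1)$ when $m=2$.

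Almost sure invariance principles for $U$-statistics and their jackknife go back to Sen \cite{sen74,sen77}. The strong law of Gin\'e and Zinn \cite{gz} gives $Z_n-S_n=o(\sqrt n)$ a.s. when $\E|h|^{4/3}<\infty$. For $m=2$, Cai, Hu and Li \cite{chl} obtain confidence sequences by combining an almost sure Gaussian approximation with strong consistency of the jackknife variance estimator. For $m=1$, Strassen-type results for $S_n/V_n$ in $DAN$ are due to Cs\"org\H{o}, Hu and Mei \cite{chm} and Cs\"org\H{o} and Hu \cite{ch}; see Einmahl \cite{ein} for nonrandom normalizations.

This paper determines how heavy the tail of $h$ may be in the almost sure versions of Theorem A. The answer cannot be reached by treating numerator and denominator separately, because under the optimal conditions the natural almost sure statement can fail for each of them.

\section{Statement of the results}

We consider two conditions on the kernel:
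\[
\int_1^\infty\frac{x^{5/3}\,\PP(|h|>x)^2}{(\LL x)^{4/3}}\,dx<\infty,\tag{2}
\]
\[
\E\,\frac{|h|^{4/3}}{\LL|h|}<\infty.\tag{3}
\]
Under hypothesis (a) below, (3) implies (2). Let $\mathcal K$ be Strassen's set \cite{str} of absolutely continuous functions $\varphi$ on $[0,1]$ with $\varphi(0)=0$ and $\int_0^1\dot\varphi^2\le1$.

\begin{stm}{Main Theorem}
Let $m\ge2$ and assume that
\begin{itemize}
\item[\rm(a)] $x^{4/3}\PP(|h|>x)\to0$ as $x\to\infty$, and $g\in DAN$.
\end{itemize}
Then, as $n\to\infty$,
\begin{itemize}
\item[\rm(b)] $T_n(t_0)\to_dN(0,t_0)$ for $t_0\in(0,1]$;
\item[\rm(c)] $T_n\to_dW$ in $D[0,1]$ with the sup-norm and the projection $\sigma$-field;
\item[\rm(d)] the observations can be defined together with a standard Wiener process $W$ so that $\sup_{0\le t\le1}|T_n(t)-W(nt)/\sqrt n|=o_P(1)$.
\end{itemize}
If {\rm(a)} and {\rm(2)} hold, then
\begin{itemize}
\item[\rm(e)] $\limsup_n\pm T_n(1)/\sqrt{2\LL n}=1$ a.s., for either sign.
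\end{itemize}
If {\rm(a)} and {\rm(3)} hold, then
\begin{itemize}
\item[\rm(f)] almost surely, the sequence $T_n/\sqrt{2\LL n}$ is relatively compact in the sup-norm and its set of limit points is $\mathcal K$;
\item[\rm(g)] the Wiener process in {\rm(d)} can be chosen to satisfy, in addition,
\[
\sup_{0\le t\le1}\Big|T_n(t)-\frac{W(nt)}{\sqrt n}\Big|=o(\sqrt{\LL n})\quad a.s.\tag{4}
\]
if and only if
\[
\log l(x)=o((\log x)^\delta)\quad\text{as }x\to\infty,\text{ for every }\delta>0.\tag{5}
\]
When {\rm(5)} fails, no Wiener process satisfies {\rm(4)}, even at the single point $t=1$.
\end{itemize}
\end{stm}

The main step is a comparison with the self-normalized sums of the projection. It is valid throughout $DAN$.

\begin{stm}{Theorem 1}
Assume {\rm(a)}, and let $D_n=\sup_{0\le t\le1}|T_n(t)-S_{[nt]}/V_n|$.
\begin{itemize}
\item[\rm(i)] $J_n/V_n\to_P1$ and $D_n\to_P0$.
\item[\rm(ii)] If {\rm(3)} holds, then $D_n=o(\sqrt{\LL n})$ a.s.
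\item[\rm(iii)] If $\E|h|^{4/3}<\infty$, then $J_n/V_n\to1$ a.s.
\end{itemize}
\end{stm}

A finite moment of order $4/3$ implies (2), (3) and the tail condition in (a). So the following consequence applies, in particular, under the hypotheses of Theorem A.

\begin{stm}{Corollary 1}
If $\E|h|^{4/3}<\infty$ and $g\in DAN$, then {\rm(b)--(g)} hold and $J_n/V_n\to1$ a.s. If moreover $\E g^2<\infty$, then {\rm(4)} holds and $J_n^2/n\to\E g^2$ a.s.
\end{stm}

The next theorem shows that none of the tail conditions can be weakened, even when the projection is bounded.

\begin{stm}{Theorem 2}
Let $m\ge2$. Let $G$ be nonincreasing, with $G(x)\to0$ and $x^{3/2}G(x)\to\infty$. In each case below there are a distribution and an integrable kernel $h$ of order $m$, with $|g|=1$ and $\PP(|h|>x)\le G(x)$ for large $x$, for which the stated conclusion holds. In {\rm(ii)--(v)} we assume that $x^{4/3}G(x)\to0$.
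\begin{itemize}
\item[\rm(i)] If $x^{4/3}G(x)\not\to0$: $T_n(1)$ does not converge in law to $N(0,1)$.
\item[\rm(ii)] If $\int^\infty x^{5/3}G(x)^2(\LL x)^{-4/3}dx=\infty$: $\limsup_n|T_n(1)|/\sqrt{\LL n}=\infty$ a.s.
\item[\rm(iii)] If $\int^\infty x^{1/3}G(x)(\LL x)^{-1}dx=\infty$: $\limsup_n\sup_t|T_n(t)|/\sqrt{\LL n}=\infty$ a.s.
\item[\rm(iv)] If $\int^\infty x^{1/3}G(x)(\LL x)^{-2/3}dx=\infty$: $\limsup_n|Z_n|/\sqrt{n\LL n}=\infty$ a.s.
\item[\rm(v)] If $\int^\infty x^{1/3}G(x)\,dx=\infty$: $\limsup_nJ_n/V_n\ge\sqrt3$ a.s.
\end{itemize}
\end{stm}

\head{Remark 3} Optimality is meant among conditions on the tail of $|h|$. We do not claim that (a), (2) or (3) is necessary for each individual kernel. Condition (5), in contrast, is necessary for (4) for every kernel that satisfies (a) and (3).

\head{Remark 4} The thresholds have an informal explanation. One very large value of the kernel inflates $J_n$ as much as $Z_n$, so it does not make $T_n(1)$ large. Two exceptional observations, however, can cancel in the jackknife without cancelling in $Z_n$. This accounts for the square in (2), which is reminiscent of Mori's test for trimmed sums \cite{mori}. For the whole process, a large value that arrives by time $nt$ has weight about $1/(nt)$ in $Z_{[nt]}$ but only $1/n$ in $J_n$. This becomes harmful at $t\approx(\LL n)^{-1/2}$. The proportion of pairs that arrive so early is $1/\LL n$, which accounts for (3).

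\head{Remark 5} Parts (b)--(d) need only a standard truncation estimate (Lemma 1). The almost sure statements rest on Propositions 1--5. Proposition 2 adapts to the jackknife the squaring of tail probabilities in Hoffmann-J{\o}rgensen's inequality \cite{hj}. The truncation of $g$ and the exponential estimates of Lemma 2 are standard for self-normalized sums \cite{gk,shao}. Strassen's law for such sums belongs to \cite{chm}; we include a proof in Proposition 6 because we need the coupling behind it.

\section{Proofs}

We assume (a) throughout this section; Theorem 2 is proved in the Appendix. Multiplying $h$ by a positive constant affects neither $T_n$ nor the hypotheses, so we may suppose that $l(x)\ge1$ for large $x$. Constants $C$ may depend on the kernel, the distribution and fixed parameters such as $\eps$.

In asymptotic statements, $j$ is a large integer and
\[
N=2^j,\qquad L=\log j,\qquad N/2<n\le N .
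\]
Thus $L\sim\LL n$. Error terms are uniform in such $n$. Let $z=z_j$ be the largest root of $Nl(z)=Lz^2$. Since $l$ is nondecreasing, right-continuous and slowly varying, this root exists for large $j$, and $z_{j+1}/z_j\to\sqrt2$. Put
\[
l_j=l(z_j),\qquad b=\sqrt{Nl_j}=z\sqrt L,\qquad v=b\sqrt L=zL,
\]
\[
g'=g\one_{(|g|\le z)},\qquad g''=g-g',\qquad S_k'=\sum_{i\le k}g_i',\qquad p_j=\frac{z^{2/3}}{l_j}\,\E|g''|^{4/3}.
\]
Bold letters denote vectors in $\mathbb R^n$, such as $\mathbf g=(g_1,\ldots,g_n)$, and $\|\cdot\|$ is the Euclidean norm.

For a symmetric kernel $\psi$ of order $d$, let $I$ run over the $d$-subsets of $\{1,\ldots,k\}$, and define
\[
H_k(\psi)=\sum_I\psi(X_I),\qquad r_k(\psi)=\Big(\sum_{I\ni i}\psi(X_I)\Big)_{i\le k},\qquad Q_k^2(\psi)=\sum_I\psi(X_I)^2,
\]
\[
\Gamma_k(\psi)=\big(H_k^2(\psi)+\|r_k(\psi)\|^2+Q_k^2(\psi)\big)^{1/2}=\Big\|\sum_I\psi(X_I)e_I\Big\|.
\]
Here $e_I=(1,\one_I,\delta_I)\in\mathbb R\oplus\ell^2\oplus\ell^2$, the vectors $\delta_I$ being orthonormal, so that $\|e_I\|^2=d+2$. We call $\psi$ \emph{canonical} if it is integrable and its integral in any one variable vanishes. Let $\phi(x)=\min(x^2,|x|)$, and note that $\phi(x)\le|x|^p$ for $1\le p\le2$.

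\begin{stm}{Lemma 1}
If $\psi$ is canonical of order $d$, then for all $K\ge1$ and $u>0$,
\[
\PP\Big(\max_{k\le K}\Gamma_k(\psi)>u\Big)\le C_dK^d\,\E\phi(\psi/u).
\]
\end{stm}

\begin{pf}{Lemma 1}
Let $\Pi=\prod_{i\le d}(1-\E_i)$, where $\E_i$ integrates out the $i$th variable. This operator has norm at most $1$ on $L^2$ and at most $2^d$ on $L^1$. We have $\psi=\psi^{(1)}+\psi^{(2)}$, where $\psi^{(1)}=\Pi(\psi\one_{(|\psi|\le u)})$ and $\psi^{(2)}=\Pi(\psi\one_{(|\psi|>u)})$. The sums $\sum_I\psi^{(1)}(X_I)e_I$ have orthogonal terms and form a martingale in $k$. Doob's inequality and the triangle inequality give, respectively,
\[
\begin{aligned}
\E\max_{k\le K}\Gamma_k^2(\psi^{(1)})&\le C_dK^d\,\E\psi^2\one_{(|\psi|\le u)},\\
\E\max_{k\le K}\big(\Gamma_k(\psi^{(2)})+\|r_k(\psi^{(2)})\|_1\big)&\le C_dK^d\,\E|\psi|\one_{(|\psi|>u)}.
\end{aligned}\tag{6}
\]
The lemma follows by Markov's inequality.
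\end{pf}

We first remove the components of order three and higher. Let $h_1=g,h_2,\ldots,h_m$ be the canonical kernels in Hoeffding's decomposition \cite{serf},
\[
U_k-\theta=\sum_{d=1}^m\binom md\binom kd^{-1}H_k(h_d).
\]
Let $\mathbf Y\in\mathbb R^n$ have coordinates $\frac{n-1}m(U_n-U^i_{n-1})$, and let $\mathsf P$ subtract from a vector the mean of its coordinates. Deleting $X_i$ subtracts the $i$th coordinate of $r_n(h_d)$ from $H_n(h_d)$, and the $U^i_{n-1}$ average to $U_n$. Hence
\[
J_n=\sqrt{\frac n{n-1}}\,\|\mathbf Y\|,\qquad \mathbf Y=\frac{n-1}m\sum_{d=1}^m\binom md\binom{n-1}d^{-1}\mathsf P\,r_n(h_d).\tag{7}
\]
By (a), $\E|h_d|^{5/4}<\infty$. For $d\ge3$, Lemma 1 gives
\[
\PP\Big(\max_{k\le N}\Gamma_k(h_d)>\eps N^{d-1/2}\Big)\le CN^{5/8-d/4}\le CN^{-1/8},
\]
so $\Gamma_k(h_d)=o(k^{d-1/2})$ a.s. Put $f=(m-1)h_2$. Then, almost surely,
\[
\max_{2\le k\le n}\Big|Z_k-S_k-\frac{H_k(f)}{k-1}\Big|=o(\sqrt n),\qquad \Big\|\mathbf Y-\mathbf g-\frac{r_n(f)}{n-2}\Big\|=o(\sqrt n).\tag{8}
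\]
We could omit $\mathsf P$ here because the mean of the coordinates, $S_n/n+2H_n(f)/(n(n-2))$, tends to $0$ a.s. by the strong law for $U$-statistics. The times $k=0,1$ are negligible in all that follows.

To estimate $f$ we smooth the tail of $h$. Let
\[
a(x)=\sup_{y>0}\,y^{4/3}\PP(|h|>y)\min\Big(\frac yx,\frac xy\Big)^{1/30},\qquad \omega(s)=\max(s^{-13/10},s^{-41/30}).
\]
By (a), the function $a$ is bounded and tends to $0$ at infinity. By its definition, $\PP(|h|>sx)\le x^{-4/3}a(x)\omega(s)$. The function $\omega$ is submultiplicative, and $\int_0^\infty\phi'(s)\omega(s)\,ds<\infty$. Also, $\phi$ is within a factor $2$ of the convex function equal to $x^2$ on $[-1,1]$ and to $2|x|-1$ elsewhere, and $h_2$ is a signed sum of four conditional expectations of $h$. Jensen's inequality therefore yields
\[
\E\phi\Big(\frac f{sx}\Big)\le C\,\E\phi\Big(\frac h{sx}\Big)\le Cx^{-4/3}a(x)\omega(s),\qquad s,x>0.\tag{9}
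\]
Since the tail is monotone, for $p=1,2$ we have
\[
a(x)^p\le C\int_0^\infty\big(y^{4/3}\PP(|h|>y)\big)^p\min\Big(\frac yx,\frac xy\Big)^{p/30}\frac{dy}y .
\]
If $x_{j+1}/x_j\to2^{3/2}$ and $\gamma\ge0$, then $\sum_jL^{-\gamma}\min(y/x_j,x_j/y)^{p/30}\le C(\LL y)^{-\gamma}$. So the numbers $a_j=a(N^{3/2})$ and $a_j^*=a(N^{3/2}\sqrt L)$ satisfy
\[
\begin{gathered}
\text{(2)}\ \Longrightarrow\ \sum_j\frac{a_j^2+(a_j^*)^2}{L^{4/3}}<\infty,\qquad
\text{(3)}\ \Longrightarrow\ \sum_j\frac{a_j}L<\infty,\\
\E|h|^{4/3}<\infty\ \Longrightarrow\ \sum_ja_j<\infty .
\end{gathered}\tag{10}
\]
For $0<t\le1$ and $s>0$, Lemma 1 and (9) give
\[
\PP\Big(\max_{k\le tN}\Gamma_k(f)>sNb\Big)\le Ca_jl_j^{-1/2}t^2\omega(s).\tag{11}
\]
Apply this on the ranges $2^{-i-1}tN<k\le2^{-i}tN$. As $\sum_{i\ge0}4^{-i}\omega(2^{-i-1})<\infty$, we get
\[
\PP\Big(\max_{2\le k\le tN}\frac{\Gamma_k(f)}k>sb\Big)\le Ca_jl_j^{-1/2}t^2\omega(ts).\tag{12}
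\]
We shall use the abbreviations
\[
\Delta_j=\max_{2\le k\le N}\frac{\Gamma_k(f)}{kb},\qquad \Delta_j^*=\max_{k\le N}\frac{\Gamma_k(f)}{Nb}\le\Delta_j .
\]

We turn to the projection. For $D\subset\{1,\ldots,N\}$ let $S_k'(D)=\sum_{i\in D,\,i\le k}g_i'$, and put
\[
M_j(D)=\max_{N/2<n\le N}\ \max_{k\le n}\frac{|S_k'(D)|}{\sqrt{2Lnl_j}},\qquad M_j=M_j(\{1,\ldots,N\}).
\]
For a large fixed $x_0$, let $\mathcal I(\delta)=\int_{x_0}^\infty(\log x)^{-\delta}\,dl(x)/l(x)$.

\begin{stm}{Lemma 2}
{\rm(i)} We have $p_j\to0$, $N\PP(|g|>z)\le Lp_j$ and $N\E|g''|\le vp_j$. Also $\sum_jp_jl_j^{-\delta}<\infty$ for all $\delta>0$.

{\rm(ii)} Condition {\rm(5)} holds if and only if $\mathcal I(\delta)<\infty$ for all $\delta>0$. In that case $\sum_jp_jj^{-\delta}<\infty$ for all $\delta>0$.

{\rm(iii)} For fixed $x,\kappa>0$, uniformly in nonrandom sets $D$,
\[
\PP\Big(\max_k|S_k'(D)|>xv\Big)\le j^{-x^2/(2\kappa)+o(1)}\quad\text{if }|D|\le\kappa N,
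\]
and $\PP(M_j(D)>x)\le j^{-x^2+o(1)}$ for every $D$.

{\rm(iv)} Almost surely, $\#\{i\le N:|g_i|>z\}=o(L)$. For any nonrandom $\tau_j\le z_j$, almost surely $\sum_{i\le n}g_i^2\one_{(|g_i|\le\tau_j)}=nl(\tau_j)+o(b^2)$.
\end{stm}

\begin{pf}{Lemma 2}
(i), (ii). That $p_j\to0$ follows from (1), and the next two bounds follow from Markov's inequality and $Nl_j=Lz^2$. The sequences $z_j^{2/3}l_j^{-1-\delta}$ and $z_j^{2/3}l_j^{-1}j^{-\delta}$ grow geometrically, so their sums over $\{j:z_j<|g|\}$ are comparable to their last terms. As $j\asymp\log z_j$, Fubini's theorem gives, for sums over large $j$,
\[
\sum_jp_jl_j^{-\delta}\le C\int_{x_0}^\infty\frac{dl(x)}{l(x)^{1+\delta}}<\infty,\qquad\sum_jp_jj^{-\delta}\le C\,\mathcal I(\delta).
\]
Since $l(x)/l(x-)\to1$, the measures $dl/l$ and $d\log l$ are comparable. Thus $\mathcal I(\delta)<\infty$ implies $\log l(x)=o((\log x)^\delta)$ by Kronecker's lemma. Conversely, (5) implies $\mathcal I(\delta)<\infty$ by integration by parts.

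(iii). By (1) and $\E g=0$, for fixed $s\ne0$,
\[
\E e^{sg'/z}=1+(s^2/2+o(1))L/N .
\]
This is eventually at least $1$, so $\exp(sS_k'(D)/z)$ is a submartingale. Doob's inequality with $s=\pm x/\kappa$ gives the first bound. On a range $\kappa'N<n\le\kappa N$, the first bound yields the second with exponent $-x^2\kappa'/\kappa+o(1)$. Now cover $(N/2,N]$ by finitely many such ranges, with $\kappa'/\kappa$ arbitrarily close to $1$.

(iv). The count is binomial with mean at most $Lp_j$. It exceeds $\eps L$ with probability at most $(ep_j/\eps)^{\eps L}$, which is summable. Next, the variables $\zeta_i=(g_i^2\one_{(|g_i|\le\tau_j)}-l(\tau_j))/z^2$ are centered and bounded by $1$, and have variance $o(L/N)$ by (1). So $\E e^{\pm s\zeta_i}=1+o(L/N)$ for fixed $s$, and
\[
\PP\Big(\max_{k\le N}\Big|\sum_{i\le k}\zeta_i\Big|>\eps L\Big)\le 2j^{-s\eps+o(1)}.
\]
Take $s=2/\eps$ and apply the Borel--Cantelli lemma.
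\end{pf}

Lemma 2 and the Cauchy--Schwarz inequality show that, almost surely,
\[
V_n^2=(1+o(1))nl_j+\|\mathbf g''\|^2,\qquad\max_{k\le n}|S_k-S_k'|=o(\sqrt L)\|\mathbf g''\|,\qquad\limsup_jM_j\le1.\tag{13}
\]

\begin{pf}{Theorem 1(i), (iii) and of (b)--(d)}
By (13), $V_n\ge b/2$ eventually. So (7) and (8) give, almost surely,
\[
|J_n/V_n-1|\le C\Delta_j^*+o(1),\qquad\max_{k\le n}|Z_k-S_k|/V_n\le C\Delta_j+o(1).\tag{14}
\]
By (12), $\PP(\Delta_j>\eps)\le Ca_j\to0$. Together with Lemma A, this proves Theorem 1(i) and (d), and hence (c) and (b). If $\E|h|^{4/3}<\infty$, then $\Delta_j\to0$ a.s. by (10), which proves Theorem 1(iii).
\end{pf}

Under (2) or (3), $\Delta_j$ need not tend to zero almost surely, and large values of $f$ may cancel large values of $g$. We therefore merge the two into one kernel, which depends on $j$:
\[
\bar g=g''-\E g'',\qquad f^*(x,y)=f(x,y)+\bar g(x)+\bar g(y),\qquad\mathbf w=\frac{r_n(f^*)}{n-2}.
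\]
Direct computation gives $H_k(f^*)=H_k(f)+(k-1)H_k(\bar g)$ and
\[
\mathbf w=\frac{r_n(f)}{n-2}+\mathbf g''+c_n(1,\ldots,1),\qquad c_n=\frac{H_n(\bar g)}{n-2}-\E g''.\tag{15}
\]
Since $\E|g|<\infty$ and $z\to\infty$, the strong law gives $c_n\to0$ a.s. By (8) and Lemma 2(i), almost surely,
\[
\max_{2\le k\le n}\Big|Z_k-S_k'-\frac{H_k(f^*)}{k-1}\Big|=o(v),\qquad\|\mathbf Y-\mathbf g'-\mathbf w\|=o(b).\tag{16}
\]
Moreover, $\Gamma_k(f^*)\le\Gamma_k(f)+CN\Gamma_k(\bar g)$ for $k\le N$. For all $s>0$, Lemma 1 with $d=1$ gives
\[
\PP\Big(\max_{k\le N}\Gamma_k(\bar g)>sb\Big)\le CN\E|g''|^{4/3}(sb)^{-4/3}=Cp_jL^{1/3}s^{-4/3}.\tag{17}
\]
Combining this with (11), we obtain
\[
\PP\Big(\max_{k\le N}\Gamma_k(f^*)>sNb\Big)\le C\alpha_j\omega(s),\qquad\alpha_j=a_j+p_jL^{1/3}.\tag{18}
\]

The first proposition says that the merged kernel cannot cancel the contribution of $g'$ to the jackknife.

\begin{stm}{Proposition 1}
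Almost surely, $J_n^2=(1+o(1))(nl_j+\|\mathbf w\|^2)$. In particular, $\|\mathbf w\|+b\le3J_n$ for all large $n$.
\end{stm}

\begin{pf}{Proposition 1}
We have $\|\mathbf g'\|^2\sim nl_j\ge b^2/2$. By (16), it suffices to prove that $\langle\mathbf g',\mathbf w\rangle=o(b^2+\|\mathbf w\|^2)$ a.s.

Fix $\delta\in(0,1)$. Let $\kappa=\kappa(j)\ge0$ be the integer with $(1+\delta)^\kappa\le l_j<(1+\delta)^{\kappa+1}$. Put
\[
\tau=\min\{x:l(x)\ge(1+\delta)^\kappa\}\le z,\qquad g^\circ=g\one_{(|g|\le\tau)}.
\]
By Lemma 2(iv), eventually $\|\mathbf g^\circ\|\le2b$ and $\|\mathbf g'-\mathbf g^\circ\|^2\le2\delta b^2$. Split $f=f^{(1)}+f^{(2)}$ as in the proof of Lemma 1, at the level $u=N\tau$, and let
\[
\Xi_j=\frac{\max_{k\le N}\|r_k(f^{(1)})\|^2}{N^2b^2}+\frac{\tau\max_{k\le N}\|r_k(f^{(2)})\|_1}{Nb^2}.
\]
By (9), $\E\phi(f/u)\le Cu^{-4/3}$. Hence (6) gives
\[
\E\,\Xi_j\le Cu^{2/3}/b^2\le C(1+\delta)^{-\kappa}(\tau^2/2^j)^{1/3}.
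\]
Among the $j$ with a given value of $\kappa$, the level $\tau$ is fixed, so this bound decreases geometrically. For each of these $j$ we have $\tau^2/N\le z^2/N\le l_j\le2(1+\delta)^\kappa$. Their total contribution to $\sum_j\E\,\Xi_j$ is thus at most $C(1+\delta)^{-2\kappa/3}$, which is summable in $\kappa$. So $\Xi_j\to0$ a.s., and
\[
|\langle\mathbf g^\circ,r_n(f)\rangle|/N\le2b^2\sqrt{\Xi_j}+b^2\Xi_j=o(b^2).
\]
As $\langle\mathbf g^\circ,\mathbf g''\rangle=0$ and $c_n\to0$, (15) gives $\langle\mathbf g^\circ,\mathbf w\rangle=o(b^2)$. Therefore
\[
|\langle\mathbf g',\mathbf w\rangle|\le o(b^2)+\sqrt{2\delta}\,b\|\mathbf w\|.
\]
Let $\delta\to0$ along a sequence.
\end{pf}

The next two propositions are finite-sample inequalities. They hold for any symmetric kernel $\psi$ of order two, with no moment assumption. We drop the argument $\psi$ and write $\psi_{ii'}=\psi(X_i,X_{i'})$.

\begin{stm}{Proposition 2}
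For all $K\ge2$ and $u>0$,
\[
\PP\big(\Gamma_k>35(\|r_k\|+u)\text{ for some }k\le K\big)\le288\,\PP\Big(\max_{k\le K}|H_k|>u\Big)^2 .
\]
\end{stm}

\begin{pf}{Proposition 2}
Let $\xi_1,\ldots,\xi_K$ be independent symmetric signs, independent of the sample. Let $H_k^\pm$ be the sum of $\psi_{ii'}$ over the pairs $i<i'\le k$ with $\xi_i=\xi_{i'}=\pm1$. Then
\[
4H_k^\pm=A_k\pm\Lambda_k,\qquad A_k=H_k+\sum_{i<i'\le k}\psi_{ii'}\xi_i\xi_{i'},\qquad\Lambda_k=\sum_{i\le k}(r_k)_i\,\xi_i .
\]
Fix a sample in the event on the left, and fix $k$ with $\Gamma_k>35(\|r_k\|+u)$. Put $\sigma^2=H_k^2+Q_k^2=\E_\xi A_k^2$, so that $\sigma\ge\Gamma_k-\|r_k\|>34\|r_k\|+35u$.

Bonami's inequality for polynomials of degree two in signs gives $\E_\xi A_k^4\le81\sigma^4$ (cf. \cite[Chapter 3]{dg}). By the Paley--Zygmund inequality, $\PP_\xi(|A_k|\ge\sigma/2)\ge1/144$. By Chebyshev's inequality, $\PP_\xi(|\Lambda_k|>17\|r_k\|)\le1/289$. So, with $\xi$-probability at least $1/288$, both $4|H_k^+|$ and $4|H_k^-|$ are at least $\sigma/2-17\|r_k\|>4u$. The probability on the left is therefore at most
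\[
288\,\PP\Big(\max_{k\le K}|H_k^+|>u,\ \max_{k\le K}|H_k^-|>u\Big).
\]
Given the signs, these two maxima are independent, and each is distributed as $\max_{k\le K'}|H_k|$ for some $K'\le K$.
\end{pf}

Let $\mathcal G_n$ be the $\sigma$-field generated by the empirical measure of $X_1,\ldots,X_n$ and by $X_{n+1},X_{n+2},\ldots$.

\begin{stm}{Proposition 3}
There is an absolute constant $C$ such that, for all integers $16\le K\le n$,
\[
\E\Big(\max_{K\le k\le n}|H_k/k|^{5/2}\,\Big|\,\mathcal G_n\Big)\le CK^{-1/2}n^{-2}\,\Gamma_n^{5/2}.
\]
\end{stm}

\begin{pf}{Proposition 3}
Put $q=5/2$. We argue conditionally on $\mathcal G_n$, so that the sample is a uniformly random ordering of $n$ fixed values. Then $H_k/\binom k2$ is a reverse martingale, and $\mu_k=\E|H_k/\binom k2|^q$ is nonincreasing in $k$.

Form a set $D$ by keeping each of the $n$ fixed values independently with probability $p=K/(2n)$. Let $H(D)$ be the sum of $\psi$ over the pairs in $D$. Chebyshev's inequality gives $\PP(K/4\le|D|\le K)\ge1/2$. Given $|D|=k$, the sum $H(D)$ has the law of $H_k$. Hence $K^{2q}\mu_K\le C\,\E|H(D)|^q$.

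With $\eta_i=\one_{(i\in D)}-p$, we have $\|\eta_i\|_q\le p^{1/q}$ and
\[
H(D)=p^2H_n+p\sum_i(r_n)_i\,\eta_i+\sum_{i'}\eta_{i'}\sum_{i<i'}\psi_{ii'}\eta_i .
\]
By the inequalities of Burkholder and Minkowski, martingale differences $\zeta_i$ satisfy $\|\sum\zeta_i\|_q^2\le C\sum\|\zeta_i\|_q^2$. We apply this once to the second term and twice to the third, and obtain
\[
\|H(D)\|_q\le p^2|H_n|+Cp^{1+1/q}\|r_n\|+Cp^{2/q}Q_n\le Cp^{2/q}\Gamma_n .
\]
Doob's inequality now gives
\[
\E\max_{K\le k\le\min(2K,n)}|H_k/k|^q\le CK^q\mu_K\le CK^{2-q}n^{-2}\Gamma_n^q .
\]
Replace $K$ by $2^iK$ and sum over the $i\ge0$ with $2^iK\le n$.
\end{pf}

\begin{stm}{Proposition 4}
{\rm(i)} Under {\rm(2)}, $|Z_n-S_n'|=o(\sqrt L)J_n$ a.s.

{\rm(ii)} Under {\rm(3)}, $\max_{k\le n}|Z_k-S_k'|=o(\sqrt L)J_n$ a.s.
\end{stm}

\begin{pf}{Proposition 4}
Consider first the $j$ with $\Delta_j\le1$. For these, (15) and Proposition 1 give $\|\mathbf g''\|\le\|\mathbf w\|+2b\le6J_n$ eventually. By (8) and (13),
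\[
\max_{k\le n}|Z_k-S_k'|\le o(\sqrt L)\|\mathbf g''\|+3b=o(\sqrt L)J_n .
\]
It remains to treat the $j$ with $\Delta_j>1$. By (12),
\[
\PP(\Delta_j>1)\le Ca_jl_j^{-1/2}.\tag{19}
\]
Fix $\eps>0$. For the rest of this proof, $H_k$, $r_k$ and $\Gamma_k$ without an argument refer to $f^*$.

\emph{Part (i).} Let $\mathcal B_j$ be the event that $\Gamma_k>35(\|r_k\|+\eps Nv)$ for some $k\le N$. We have $Nv\ge N^{3/2}\sqrt L$. Use Lemma 1 and (9) with $x=N^{3/2}\sqrt L$ for $f$, and (17) for $\bar g$, to get
\[
\PP\Big(\max_{k\le N}\Gamma_k>\eps Nv\Big)\le C(a_j^*L^{-2/3}+p_j).
\]
By Proposition 2 and (19),
\[
\PP(\mathcal B_j,\ \Delta_j>1)\le C\min\big((a_j^*)^2L^{-4/3}+p_j^2,\ l_j^{-1/2}\big)\le C(a_j^*)^2L^{-4/3}+Cp_jl_j^{-1/4}.
\]
This is summable by (10) and Lemma 2(i). Outside $\mathcal B_j$, Proposition 1 gives, eventually,
\[
|H_n|/(n-1)\le35\|\mathbf w\|+70\eps v\le(105+210\eps\sqrt L)J_n .
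\]
Since $\eps$ is arbitrary, (i) follows from (16).

\emph{Part (ii).} Let $\mathcal C_j$ be the event that
\[
|H_k|/k>\eps\sqrt L\,(\|r_n\|/N+b)\tag{20}
\]
for some $n\in(N/2,N]$ and some $2\le k\le n$. We claim that
\[
\PP(\mathcal C_j)\le C(a_j/L+p_jL^{-1/3}).\tag{21}
\]
Let $K=[N/\sqrt L]$. For $k\le K$ we use $|H_k|/k\le\Gamma_k(f)/k+\Gamma_k(\bar g)$. By (12) with $t=L^{-1/2}$ and $s=\eps\sqrt L/2$, and by (17), these $k$ contribute at most the right side of (21).

For $k\ge K$ we stop backwards in time. For $s\in\{2,4,8,\ldots\}$, let $\nu_s$ be the largest $n\in(N/2,N]$ with $\|r_n\|\le sNb$, and put $\Theta_s=\Gamma_{\nu_s}/(sNb)$. If there is no such $n$, put $\Theta_s=0$. Suppose that (20) holds with $K\le k\le n$, and choose $s$ with $s/2\le\|r_n\|/(Nb)+1<s$. Then $\nu_s\ge n$, and
\[
\max_{K\le k\le\nu_s}|H_k|/k>\eps\sqrt L\,sb/2 .
\]
The event $\{\nu_s=n\}$ belongs to $\mathcal G_n$, and $K^{-1/2}n^{-2}\le CL^{1/4}N^{-5/2}$. By Proposition 3 and Markov's inequality, the last display has probability at most $CL^{-1}\E\Theta_s^{5/2}$.

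By (18), $\PP(\Theta_s>x)\le C\alpha_j\omega(sx)$ for all $x>0$. If $x\ge70$, then $\Theta_s>x$ implies
\[
\Gamma_{\nu_s}>35(\|r_{\nu_s}\|+xsNb/70).
\]
So for $x\ge70$, Proposition 2 and (18) give $\PP(\Theta_s>x)\le C\alpha_j^2(sx)^{-13/5}$. Consequently
\[
\E\Theta_s^{5/2}\le C\alpha_j\int_0^{70}x^{3/2}\omega(sx)\,dx+C\alpha_j^2\int_{70}^\infty x^{3/2}(sx)^{-13/5}dx\le C(\alpha_j+\alpha_j^2)s^{-13/10}.
\]
Summing over $s$, we find that the $k\ge K$ contribute at most $C(\alpha_j+\alpha_j^2)/L$. As $a_j$ and $p_j$ are bounded, this proves (21).

If $l_j\ge L^2$, the right side of (19) is at most $Ca_j/L$. If $l_j<L^2$, then $L^{-1/3}\le l_j^{-1/6}$ in (21). In both cases
\[
\PP(\mathcal C_j,\ \Delta_j>1)\le C(a_j/L+p_jl_j^{-1/6}),
\]
which is summable by (10) and Lemma 2(i). Outside $\mathcal C_j$, Proposition 1 gives $|H_k|/(k-1)\le6\eps\sqrt L\,J_n$ for $2\le k\le n$, once $j$ is large. Now (ii) follows from (16).
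\end{pf}

The ratio $J_n/V_n$ may be far from $1$ infinitely often. The next proposition bounds the probability that this happens while the linear part is of order $\sqrt L$.

\begin{stm}{Proposition 5}
For fixed $0<y<x$ and $\eps>0$,
\[
\PP(M_j>x,\ \Delta_j^*>\eps)\le C(a_jj^{-y^2}+j^{-2}),\qquad\PP\Big(M_j>x,\ \max_{i\le N}|g_i|>z\Big)\le CLp_jj^{-y^2}.
\]
\end{stm}

\begin{pf}{Proposition 5}
Choose $x'\in(y,x)$ and a power of two $K\ge4$ with $(x-x')^2K/4>2$. Divide $\{1,\ldots,N\}$ into the residue classes $F_1,\ldots,F_K$ modulo $K$. Let $\Phi_k(D)$ be the sum of $f(X_I)e_I$ over the pairs $I\subset D\cap\{1,\ldots,k\}$. Then
\[
\Phi_k(\{1,\ldots,N\})=\sum_{i<i'}\Phi_k(F_i\cup F_{i'})-(K-2)\sum_i\Phi_k(F_i).
\]
So if $\Delta_j^*>\eps$, the event $\mathcal A_D=\{\max_k\|\Phi_k(D)\|>\eps Nb/(2K^2)\}$ occurs for some union $D$ of one or two classes. By (11), $\PP(\mathcal A_D)\le Ca_j$. This event is independent of $M_j(D^c)$, and $M_j\le M_j(D)+M_j(D^c)$. Hence
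\[
\PP(M_j>x,\ \mathcal A_D)\le Ca_j\,\PP(M_j(D^c)>x')+\PP(M_j(D)>x-x').
\]
Since $|D|\le2N/K$ and $\sqrt{2Lnl_j}\ge v$, Lemma 2(iii) bounds the right side by $C(a_jj^{-y^2}+j^{-2})$. Summing over the finitely many $D$ proves the first inequality.

If $|g_i|>z$, then $g_i'=0$, so $M_j$ equals $M_j(\{i\}^c)$, which is independent of $X_i$. A union bound over $i$ and Lemma 2 prove the second inequality.
\end{pf}

\begin{pf}{(e)}
By Propositions 1 and 4(i) and by (13),
\[
|T_n(1)|\le(M_j+o(1))\sqrt{2L}\le(1+o(1))\sqrt{2L}\quad a.s.
\]
For the lower bound, (10) and the Cauchy--Schwarz inequality give $\sum_ja_jj^{-0.64}<\infty$. Apply Proposition 5 with $x=0.9$ and $y=0.8$. Almost surely, $\Delta_j^*\to0$ along the $j$ with $M_j>0.9$.

Fix a sign. By Lemma B there is, almost surely, a sequence of $n$ along which $\pm S_n/(V_n\sqrt{2L})\to1$. By (13), along this sequence $\pm S_n'/(V_n\sqrt{2L})\to1$ and eventually $M_j>0.9$. Hence $J_n/V_n\to1$ along it, by (14). Proposition 4(i) then gives $\pm T_n(1)/\sqrt{2L}\to1$ along the same sequence.
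\end{pf}

\begin{pf}{Theorem 1(ii)}
Both $J_n$ and $V_n$ are at least $(1-o(1))\sqrt{nl_j}$. By Proposition 4(ii), (13) and (14), almost surely,
\[
D_n\le\max_{k\le n}|S_k'|\,\Big|\frac1{J_n}-\frac1{V_n}\Big|+o(\sqrt L)\le C\sqrt L\,M_j\min(1,\Delta_j^*)+o(\sqrt L).
\]
By (10), $\sum_ja_jj^{-y^2}<\infty$ for every $y>0$. So Proposition 5 gives $\min(M_j,\Delta_j^*)\to0$ a.s. Since $M_j$ is a.s. bounded, $D_n=o(\sqrt L)$.
\end{pf}

Theorem 1 reduces (f) and (g) to the following two propositions, which involve only $g$.

\begin{stm}{Proposition 6}
Statement {\rm(f)} holds with $S_{[nt]}/V_n$ in place of $T_n(t)$. Under {\rm(5)}, so do {\rm(d)} and {\rm(4)}, with one and the same Wiener process.
\end{stm}

\begin{pf}{Proposition 6}
We use the following theorem of Sakhanenko \cite{sak}. Let $\xi_1,\ldots,\xi_K$ be independent and centered, and suppose that $\lambda\E|\xi_i|^3e^{\lambda|\xi_i|}\le\E\xi_i^2$ for all $i$ and some $\lambda>0$. Then they can be coupled with independent centered normal variables $\eta_i$, of the same variances, so that
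\[
\E\exp\Big(c\lambda\max_{k\le K}\Big|\sum_{i\le k}(\xi_i-\eta_i)\Big|\Big)\le1+\lambda\Big(\sum_{i\le K}\E\xi_i^2\Big)^{1/2},
\]
where $c>0$ is an absolute constant.

\emph{Step 1: one block.} Take at most $N$ i.i.d. variables $\zeta_i$, distributed either as $g'$ or as $g$ conditioned on $|g|\le z$. By (1) and Lemma 2(i),
\[
|\zeta_i|\le z,\qquad N|\E\zeta_i|\le2vp_j,\qquad\operatorname{Var}\zeta_i\sim l_j,\qquad\E|\zeta_i-\E\zeta_i|^3=o(zl_j).
\]
So the theorem applies to the centered variables with $\lambda=\lambda_j/z$, where $\lambda_j\le L$ tends to infinity slowly enough. The coupling error exceeds $x$ with probability at most $2L^{3/2}e^{-c\lambda_jx/z}$. Recall that $v/z=L$ and $b/z=\sqrt L$. Restore the means and replace the variance by $l_j$; the latter step costs $o(\sqrt{l_j})\max_{t\le N}|W(t)|$. We obtain a Wiener process for which $\mathcal E_j=\max_k|\sum_{i\le k}\zeta_i-\sqrt{l_j}W(k)|$ satisfies
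\[
\PP(\mathcal E_j>\eps v)=O(j^{-2})\ \text{ for each }\eps>0,\qquad\mathcal E_j\le2vp_j+o_P(b).\tag{22}
\]

\emph{Step 2: all blocks.} Use this coupling for $g'$ independently on each block $(N/2,N]$, draw each $X_i$ from its conditional law given $g_i'$, and concatenate the Wiener paths. Then
\[
\max_{N/2<k\le N}\big|S_k'-S_{N/2}'-\sqrt{l_j}\,(W(k)-W(N/2))\big|=o(v)\quad a.s.\tag{23}
\]
Fix an integer $d$, and let $j-d<j'\le j$. We have $l_{j'}\sim l_j$. By Lemma 2(iv), changing the truncation level on block $j'$ from $z_{j'}$ to $z_j$ changes the sums by $o(zL)=o(v)$. On the initial segment $k\le2^{-d}N$, both $|S_k'|$ and $\sqrt{l_j}|W(k)|$ are eventually at most $2^{1-d/2}v$, by Lemma 2(iii) and the Gaussian tail bound. As $d$ is arbitrary, (23) implies $\max_{k\le N}|S_k'-\sqrt{l_j}W(k)|=o(v)$ a.s. Together with (13), this gives
\[
\sup_{0\le t\le1}\Big|\frac{S_{[nt]}}{V_n}-\rho_n\frac{W(nt)}{\sqrt n}\Big|=o(\sqrt L),\qquad\rho_n=\frac{\sqrt{nl_j}}{V_n}\le1+o(1),\tag{24}
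\]
\[
\sup_{0\le t\le1}\Big|\frac{S_{[nt]}}{V_n}-\frac{W(nt)}{\sqrt n}\Big|\le\sqrt{2L}\,M_j|\rho_n-1|+o(\sqrt L),\tag{25}
\]
almost surely. By (24) and Strassen's law for $W$, the sequence $S_{[n\cdot]}/(V_n\sqrt{2\LL n})$ is relatively compact. Its limit points lie in $\mathcal K$, because $\rho\mathcal K\subset\mathcal K$ for $0\le\rho\le1$.

\emph{Step 3: every point of $\mathcal K$ is a limit point.} Fix $\eps>0$ and $\varphi\in\mathcal K$ with $\beta=\int_0^1\dot\varphi^2<1$. Choose $\gamma>1$ with $\gamma\beta<1$. Take $j=j_i=\lceil i^\gamma\rceil$ and $N^-=2^{j_{i-1}}$. Let $\mathcal A_i$ be the event that $|g_k|\le z$ for all $N^-<k\le N$ and
\[
\max_{N^-<k\le N}\Big|\frac{S_k-S_{N^-}}{\sqrt2\,v}-\varphi(k/N)\Big|\le\eps .
\]
The first requirement has probability at least $(1-Lp_j/N)^N=j^{-o(1)}$. Given it, the second has probability at least $j^{-\beta-o(1)}$, by (22) and Schilder's lower bound for the Wiener process. The events $\mathcal A_i$ are independent and $\sum_i\PP(\mathcal A_i)=\infty$, so infinitely many of them occur.

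Since $\sum_iLN^-/N<\infty$, eventually $|g_k|\le z$ for all $k\le N^-$. Also $\max_{k\le N^-}|S_k'|=o(v)$ a.s., by Lemma 2(iii). Along the $i$ for which $\mathcal A_i$ occurs, we thus have $V_N\sim b$, and $S_{[N\cdot]}/(V_N\sqrt{2L})$ is eventually within $2\eps$ of $\varphi$. Let $\eps\to0$, and let $\varphi$ run over a countable dense set.

\emph{Step 4: the case when (5) holds.} By Lemma 2(ii) and Proposition 5, for each $x>0$, eventually either $M_j\le x$ or $\max_{i\le N}|g_i|\le z$. In the second case $\rho_n=1+o(1)$. Hence the right side of (25) is $o(\sqrt L)$ a.s. This gives (4) for any coupling that satisfies (23).

To obtain (d) as well, call $j$ \emph{exceptional} if $p_j>L^{-2}$. By Lemma 2(ii), the sum of $j^{-\delta}$ over exceptional $j$ is finite for every $\delta>0$. Along exceptional $j$, therefore, $M_j\to0$ and $\max_{t\le N}|W(t)|=o(\sqrt{NL})$ a.s. So (23) holds on those blocks whatever coupling is used there. On them we use the coupling of Lemma A, and on the other blocks that of Step 1.

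Along the other $j$ we have $vp_j=o(b)$ and $\PP(\max_{i\le N}|g_i|>z)\le1/L$. Thus $V_N/b\to_P1$, and Lemma A gives $b\sim B_N$. By (22), along all $j$ we now have
\[
\max_{N/2<k\le N}\Big|\frac{S_k-S_{N/2}}{B_N}-\frac{W(k)-W(N/2)}{\sqrt N}\Big|=o_P(1).
\]
Add these errors over the last $d$ blocks, using the slow variation of $B_n/\sqrt n$. By Lemma A, the segment $k\le2^{-d}N$ is negligible in probability as $j\to\infty$ and then $d\to\infty$. Since $V_n/B_n\to_P1$, we obtain (d).
\end{pf}

\begin{stm}{Proposition 7}
If {\rm(5)} fails, no Wiener process satisfies $S_n/V_n-W(n)/\sqrt n=o(\sqrt{\LL n})$ a.s.
\end{stm}

\begin{pf}{Proposition 7}
Suppose that such a process exists, and put $R_n=S_n/V_n$. Then
\[
R_{n+1}-R_n=o(\sqrt{\LL n})\quad a.s.\tag{26}
\]
By Lemma 2(ii), $\mathcal I(2\delta)=\infty$ for some $\delta>0$. For large $n$, let $y_n$ be the largest root of $y^2=nl(y)(\log n)^\delta$, and let $\pi_n=\PP(|g|>y_n)$. By (1) and Markov's inequality,
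\[
n\pi_n=o((\log n)^{-\delta}),\qquad\PP(V_n>y_n)\le n\pi_n+nl(y_n)/y_n^2\le2(\log n)^{-\delta}.\tag{27}
\]
The function $y^2/l(y)$ is regularly varying of index $2$. So, for large $x$, we have $y_n<x$ whenever $n(\log n)^\delta\le x^2/(2l(x))$. It follows that
\[
\sum_{n:\,y_n<x}(\log n)^{-\delta}\ge\frac{x^2}{C\,l(x)(\log x)^{2\delta}} .
\]
Putting $x=|g|$ and taking expectations, we get $\sum_n\pi_n(\log n)^{-\delta}=\infty$.

Let $\mathcal A_n=\{W(n)>\sqrt{\delta n\LL n}\}$, so that $\PP(\mathcal A_n)=(\log n)^{-\delta/2+o(1)}$. Put $\Sigma_K=\sum_{n\le K}\pi_n\one_{\mathcal A_n}$. Then $\E\Sigma_K\to\infty$. Gebelein's inequality \cite{geb} states that square integrable functions of two jointly normal variables with correlation $\rho$ have correlation at most $|\rho|$. For $k\le n$ it gives
\[
\operatorname{Cov}(\one_{\mathcal A_k},\one_{\mathcal A_n})\le\sqrt{k/n}\,\big(\PP(\mathcal A_k)+\PP(\mathcal A_n)\big)/2 .
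\]
As $\pi_k\le1/k$, we obtain $\operatorname{Var}\Sigma_K\le C\,\E\Sigma_K$, and so $\Sigma_K/\E\Sigma_K\to_P1$. On the other hand, (27) shows that $\sum_{n\le K}\pi_n\one_{(V_n>y_n)}$ has expectation $o(\E\Sigma_K)$. Hence the partial sums of $\sum_n\pi_n\one_{\mathcal A_n}\one_{(V_n\le y_n)}$ tend to infinity in probability, and so almost surely. By the assumed approximation,
\[
\sum_n\pi_n\one_{(R_n>\frac12\sqrt{\delta\LL n},\ V_n\le y_n)}=\infty\quad a.s.
\]
Apply L\'evy's conditional Borel--Cantelli lemma in the filtration of the observations. For infinitely many $n$ we have both $R_n>\frac12\sqrt{\delta\LL n}$ and $|g_{n+1}|>y_n\ge V_n$. For those $n$, $R_{n+1}\le R_n/\sqrt2+1$, which contradicts (26).
\end{pf}

This completes the proof of the Main Theorem.

\head{Example} Consider all kernels of order $m$ with $g\in DAN$ and
\[
\PP(|h|>x)\le x^{-4/3}(\log x)^{-\alpha}(\LL x)^{-\beta}\quad\text{for large }x .
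\]
By the Main Theorem and Theorems 1 and 2, each property below holds for all of them exactly in the stated range.
\begin{center}
\begin{tabular}{ll}
weak invariance principle (d) & $\alpha>0$, or $\alpha=0$ and $\beta>0$\\[2pt]
law of the iterated logarithm (e) & $\alpha>\frac12$, or $\alpha=\frac12$ and $\beta>-\frac16$\\[2pt]
Strassen's law (f), and (4) under (5) & $\alpha>1$, or $\alpha=1$ and $\beta>0$\\[2pt]
$J_n/V_n\to1$ a.s. & $\alpha>1$, or $\alpha=1$ and $\beta>1$
\end{tabular}
\end{center}
For $\alpha=1$ and $0<\beta\le1/3$, Theorem 2(iv) gives a kernel whose Studentized process satisfies (4), although $\sqrt{n/\LL n}\,(U_n-\theta)$ is almost surely unbounded.

The example in \cite{nas} has $h=x_1\cdots x_m$ and density $|x-\mu|^{-3}\one_{(|x-\mu|\ge1)}$, with $\mu\ne0$. There $\E|h|^{4/3}<\infty$ and $l(x)\sim2\mu^{2m-2}\log x$. So (b)--(f) and (4) all hold, although $\E g^2=\infty$.

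\appendix
\section*{Appendix: Proof of Theorem 2}

Let an observation consist of independent coordinates $(\sigma,\xi_{j_0},\xi_{j_0+1},\ldots)$, each taking finitely many values; such a sequence can be coded as one real number. Here $\sigma$ is a symmetric sign and $j_0$ is large. We take $g=\sigma$ and $f=\sum_jf_j$, where $f_j$ is a canonical kernel of order two that depends only on the coordinates $\xi_j$ of its arguments. Put
\[
h(x_1,\ldots,x_m)=\sum_ig(x_i)+\frac1{m-1}\sum_{i<i'}f(x_i,x_{i'}).
\]
Then $\theta=0$, $V_n=\sqrt n$, and
\[
Z_k=S_k+\frac{H_k(f)}{k-1}\quad(k\ge m),\qquad\mathbf Y=\mathsf P\Big(\mathbf g+\frac{r_n(f)}{n-2}\Big).\tag{28}
\]
For large $x$ we have $\PP(|h|>x)\le m^2\PP(|f|>x/m)$. The hypotheses on $G$ are unchanged when $G(x)$ is replaced by $G(Cx)/C$. It is therefore enough to arrange that
\[
\PP\Big(\sum_j|f_j|>x\Big)\le CG(x/C)\quad\text{for large }x,\text{ with an absolute constant }C.\tag{29}
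\]
As before, $N=2^j$ and $L=\log j$.

\head{Levels in cases (ii)--(v)}
We choose levels $y_j$ and put $q_j=G(y_j)-G(y_{j+1})$, in such a way that the indicated series diverges:
\begin{center}
\begin{tabular}{lll}
case & $y_j$ & divergent series\\[3pt]
(ii) & $\mu_jN^{3/2}\sqrt L$ & $\sum_j(N^2q_j)^2$\\[2pt]
(iii) & $N^{3/2}$ & $\sum_jN^2q_j/(\mu_j^2L)$\\[2pt]
(iv) & $\mu_jN^{3/2}\sqrt L$ & $\sum_jN^2q_j$\\[2pt]
(v) & $N^{3/2}$ & $\sum_jN^2q_j$
\end{tabular}
\end{center}
Here $\mu_j\uparrow\infty$, with $1\le\mu_j\le\sqrt L$.

To see that this is possible, first replace $q_j$ by $G(y_j)$. For each constant value of $\mu_j$, the series then diverges by comparison with the corresponding integral. It still diverges if $\mu_j$ is kept constant on long enough stretches. The identity
\[
4^jG(y_j)=\sum_{i\ge0}4^{-i}\,(4^{j+i}q_{j+i})
\]
transfers the divergence from $G(y_j)$ to $q_j$. In case (iii) we make this transfer first and choose $\mu_j$ afterwards. In all four cases $y_{j+1}\ge2y_j$ and $N^2q_j\to0$.

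Below we define events $\mathcal A_j$ that depend only on the coordinates $\xi_j$ and satisfy $\sum_j\PP(\mathcal A_j)=\infty$. They are independent. Let
\[
\mathcal D_j=\Big\{\max_{k\le N}|S_k|\le\sqrt{NL},\quad\max_{2\le k\le N}\frac{\Gamma_k(f-f_j)}k\le\eps_j\sqrt N\Big\}.
\]
By (29), the kernels $f-f_j$ are dominated by a single variable with tail $o(x^{-4/3})$. The proof of (12) then shows that $\PP(\mathcal D_j)\to1$ if $\eps_j\to0$ slowly enough. Also, $\mathcal D_j$ is independent of $\mathcal A_j$. After division by $\sum_{j\le K}\PP(\mathcal A_j)$, the sum $\sum_{j\le K}\one_{\mathcal A_j}$ tends to $1$ in probability, while $\sum_{j\le K}\one_{\mathcal A_j\setminus\mathcal D_j}$ tends to $0$ in mean. Hence, almost surely,
\[
\mathcal A_j\cap\mathcal D_j\ \text{ occurs for infinitely many }j.\tag{30}
\]

\head{Cases (iii)--(v)}
Let $\xi_j$ be symmetric on $\{-1,0,1\}$, with $\PP(\xi_j\ne0)=\sqrt{q_j}$. Let $f_j=y_j\xi_j\xi_j'$, where a prime marks the second argument. Then
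\[
\PP\Big(\sum_j|f_j|>x\Big)\le\sum_{j:\,y_j>x/2}q_j\le G(x/2),
\]
which is (29). Let $k_j=[N/(\mu_j\sqrt L)]$ in case (iii), and $k_j=N$ otherwise. Let $\mathcal A_j$ be the event that exactly two of $X_1,\ldots,X_N$ have $\xi_j\ne0$, and that both have index at most $k_j$. Since $N\sqrt{q_j}\to0$, we have $\PP(\mathcal A_j)=(1+o(1))k_j^2q_j/2$, and these probabilities have a divergent sum.

On $\mathcal A_j$ we have $|H_{k_j}(f_j)|=y_j$, and $r_N(f_j)$ has exactly two nonzero coordinates, of modulus $y_j$. By (28), on $\mathcal A_j\cap\mathcal D_j$,
\[
|Z_{k_j}|\ge y_j/k_j-2\sqrt{NL},\qquad J_N^2=(1+o(1))(N+2y_j^2/N^2).
\]
In case (iii) this gives $|T_N(k_j/N)|\ge(\mu_j-2)\sqrt L/2$ for large $j$. In case (iv) it gives $|Z_N|\ge(\mu_j-2)\sqrt{NL}$. In case (v) it gives $J_N^2/V_N^2=3+o(1)$. The three assertions follow from (30).

\head{Case (ii)}
Put $\pi_j=Nq_j$, so that $N\pi_j\le1/4$ for $j\ge j_0$. Let $\xi_j$ equal $1$ with probability $\pi_j$, $2$ with probability $1/N$, and $0$ otherwise. Define
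\[
\chi=\one_{(\xi_j=1)}-\pi_j,\qquad\eta=\one_{(\xi_j=2)}-\frac1N,\qquad\lambda=\frac N{N-2}-N\pi_j,
\]
\[
f_j=y_j\big(\chi\chi'+\lambda(\chi\eta'+\eta\chi')\big).
\]
This kernel is canonical, and
\[
|f_j|\le Cy_j\big(\one_{(\min(\xi_j,\xi_j')=1)}+N^{-1}\one_{(\max(\xi_j,\xi_j')>0)}+N^{-2}\big).
\]
The first indicator has mean at most $4q_j$, so the sum over $j$ of the first terms has tail at most $4G(x/C)$. The second indicator has mean at most $4/N$, and $y_j\le N^{3/2}L$. By Minkowski's inequality, the sum of the remaining terms is in $L^{3/2}$, so its tail is $o(G(x))$. This proves (29).

Let $\mathcal A_j$ be the event that, among $X_1,\ldots,X_N$, exactly two have $\xi_j=1$ and none has $\xi_j=2$. Then $\PP(\mathcal A_j)\ge(N^2q_j)^2/C$, so $\sum_j\PP(\mathcal A_j)=\infty$. For $\xi_j,\xi_j'\in\{0,1\}$,
\[
\frac{f_j}{y_j}=\xi_j\xi_j'-\frac{\xi_j+\xi_j'}{N-2}+\gamma_j,\qquad\gamma_j=\frac{2\pi_j}{N-2}-\pi_j^2 .
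\]
On $\mathcal A_j$, all coordinates of $r_N(f_j)$, including the two with $\xi_j=1$, are therefore equal to $y_j\big((N-1)\gamma_j-2/(N-2)\big)$. Since $H_N(f_j)$ is half their sum,
\[
\mathsf P\,r_N(f_j)=0,\qquad H_N(f_j)=-y_j\Big(\frac N{N-2}-\binom N2\gamma_j\Big)\le-\frac{y_j}2.\tag{31}
\]
So $f_j$ shifts the numerator and leaves the jackknife unchanged. By (28), on $\mathcal A_j\cap\mathcal D_j$ we have $J_N\sim\sqrt N$ and $Z_N\le-(\mu_j/2-2)\sqrt{NL}$. The assertion follows from (30).

\head{Case (i)}
Since $G$ is monotone and $\limsup x^{4/3}G(x)>0$, there is $\delta>0$ with the following property: for each fixed $\mu\ge1$, we have $N^2G(\mu N^{3/2})\ge\delta\mu^{-4/3}$ for infinitely many $j$. Fix a large $\mu$. For $j$ in an infinite set $\mathcal J$ of such indices, use the kernel of case (ii) with
\[
y_j=\mu N^{3/2},\qquad q_j=\delta\mu^{-4/3}N^{-2},
\]
and put $f_j=0$ for the other $j$. The $q_j$ decrease geometrically and $q_j\le G(y_j)$ on $\mathcal J$, so (29) holds as before.

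Each $f_j$ is bounded, and $\E|f_j|\le C\mu2^{-j/2}$. Thus $f$ is integrable. If $\mathcal J$ is sparse enough, then $\Gamma_N(f-f_j)=o_P(N^{3/2})$ along $\mathcal J$: use second moments for the kernels of index below $j$, and first moments for those above. By (28), (31) and the independence of the coordinates,
\[
\liminf_{j\in\mathcal J}\PP\big(T_N(1)<-\mu/4\big)\ge\liminf_{j\in\mathcal J}\PP(\mathcal A_j)\,\PP(S_N\le0)\ge\delta^2\mu^{-8/3}/C,
\]
where $C$ is absolute. For large $\mu$ this exceeds the standard normal probability of $(-\infty,-\mu/4)$. Hence $T_n(1)$ does not converge in law to $N(0,1)$. \hfill$\square$

\end{document}
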